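# How Selection Fairness Sets the Test Error of Full-Batch, Nonsmooth Convex Federated Learning with a Fixed Number of I.I.D. Cohorts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments show that fairer client selection improves the final accuracy of federated learning, even when all clients draw their data from one distribution. We determine this dependence in the following model. The clients form $k$ fixed disjoint cohorts, each holding $n$ i.i.d. samples. In every round one cohort returns the average subgradient over all its samples. The loss is convex and 1-Lipschitz on a unit ball of unrestricted dimension. If the cohorts are selected at most $T_1\ge\dots\ge T_k\ge1$ times, the minimax excess test error is

$$n^{-1/2}+T_1^{-1/4}\,T_2^{-1/8}\cdots T_k^{-1/2^{k+1}},$$

up to factors depending only on $k$. The lower bound covers every randomized training algorithm and adaptive selection order. It permits side messages of any fixed bit length, and it uses a very high dimension. For fixed $k$ and large $n$, a guaranteed selection rate $\beta$ with small backlog therefore enters the worst-case error through the factor $\beta^{-1/4+2^{-k-1}}$. We also obtain the optimal error for a given training time under deterministic latencies. Finally, $(1+o(1))\log_2\log T$ distinct batches are necessary and sufficient for the rate $T^{-1/2}$ in $T$ rounds when $n$ is large.

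## 1 Introduction

### 1.1 Background

In Federated Learning (FL), a server trains a model on data that stay with the clients [2]. Bandwidth allows only some clients to take part in each round, and a synchronous round lasts as long as its slowest participant. A scheduler that minimizes latency therefore keeps choosing the same fast clients [3].

Huang et al. [1] counter this by guaranteeing every client a long-term selection rate $\beta$. In their experiments, fairer selection gives higher final accuracy. The effect appears even for i.i.d. data, and it is stronger on the harder of their two tasks. They leave open how to quantify the relation rigorously.

### 1.2 Motivations

The i.i.d. case is the puzzling one. Convergence analyses attribute the harm of unfair selection to differences between the clients' objectives, and here the population objectives coincide. Another explanation is that ignoring slow clients wastes samples, but that loss disappears when local datasets are large.

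We show that, in the worst case, fairness still matters after both explanations are removed. Once a dataset has been used to move the model, its gradients may fail to reveal how the model has overfitted. A second dataset can repair that error, but the repair creates a smaller error that both datasets miss. A third dataset can repair that one, and so on. We determine the size of the error at every step of this cascade.

### 1.3 Contributions

All results concern fixed disjoint cohorts, full-batch subgradients and convex Lipschitz losses in unrestricted dimension, as defined in Section 4. Write

$$\Phi\triangleq\prod_{j=1}^k T_j^{-1/2^{j+1}},\qquad T_1\ge\dots\ge T_k\ge 1. \tag{1}$$

1. We prove that every algorithm has worst-case excess test error at least $\Phi/(150k2^k)$, however large the local datasets are (Theorem 2). This is the main result.
2. We give an algorithm with error at most $7\max\{\Phi,n^{-1/2}\}$ (Theorem 1). For fixed $k$, this settles the minimax error for all selection counts and sample sizes.
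3. For fixed $k$, we determine the worst-case accuracy provided by the queue-based guarantee of [1] when backlogs are small (Corollary 1). We also determine the best accuracy for a given training time under deterministic latencies (Corollary 2).
4. For fixed $k$ and $n\gtrsim\varepsilon^{-2}$, the number of rounds needed for error $\varepsilon$ is $\Theta_k\big(\varepsilon^{-2/(1-2^{-k})}\big)$. This gives $\varepsilon^{-4},\varepsilon^{-8/3},\varepsilon^{-16/7},\dots$ for $k=1,2,3,\dots$. To our knowledge, only the first exponent was known [15].

## 2 Related Works

Biased and arbitrary client participation are analyzed in [6], [7], and latency-aware selection under heterogeneous data in [8]. These works bound the optimization error of particular methods. Reisizadeh et al. [9] treat i.i.d. clients, and bring in slow ones when more samples are needed. Fixed groups of clients arise from latency tiers [4]. They are also used to keep repeated secure aggregation from exposing individual updates [5].

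In stochastic convex optimization, fresh samples give excess risk $\Theta(T^{-1/2})$ after $T$ subgradients [10]. With a reused sample, empirical minimizers can overfit in high dimension, although exactly solved regularized problems generalize [11], [12]. Full-batch gradient descent attains $T^{-1/4}$ on a sufficiently large sample [13], and its analysis is tight [14]. Multi-pass SGD overfits in a similar way [17].

The closest work is that of Amir, Carmon, Koren and Livni [15]. They show that every first-order method with a single full batch needs $\Omega(\varepsilon^{-4})$ iterations. This is our case $k=1$, except that their oracle also returns exact loss values. For $k\ge2$ and large $n$, we know of no earlier algorithm-independent lower bound beyond $T^{-1/2}$.

Our algorithm uses the iterative localization scheme of Feldman, Koren and Talwar [18], with a new choice of regularization parameters. Our lower bound borrows three ideas:

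- directions that a sample fails to penalize [11], [12];
- encoding the sample in the iterate [16];
- random rotations [20], [15].

The new part is a recursive construction that controls which datasets can see each error, whatever the order in which they are queried. Similar doubly exponential sequences of exponents occur in batched bandits [21].

## 3 Preliminaries on FL

We consider synchronous training with $k$ disjoint cohorts of $m$ clients each. Taking $m=1$ gives individual clients. A round has four steps.

1. The scheduler selects a cohort.
2. The server sends it a model.
3. Each member computes a subgradient on its whole local dataset.
4. The server receives only the cohort average, as under secure aggregation.

The server may store and combine all past replies in any way.

## 4 Problem Formulation

### 4.1 Assumptions on the System Model

#### 4.1.1 Data and Test Error

Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$. An *instance* consists of a distribution $P$, losses $f(\cdot\,;z)$ that are convex and 1-Lipschitz on $\mathbb R^d$, and a rule for choosing their subgradients. The instance is unknown to the server.

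Cohort $j$ holds a dataset $\mathcal D_j$ of $n$ samples. All $kn$ samples are independent with law $P$. Put

$$F(x)=\mathbb E_{z\sim P}f(x;z),\qquad F_j(x)=\frac1n\sum_{z\in\mathcal D_j}f(x;z).$$

The *test error* of an output $\hat x\in\mathcal X$ is $\mathbb EF(\hat x)-\min_{\mathcal X}F$.

#### 4.1.2 Feedback

A query $x\in\mathcal X$ to cohort $j$ returns the average of its $n$ sample subgradients at $x$. The cohort may also send any message of $B$ bits, where $B$ is arbitrary but does not depend on $d$. Loss values of any prescribed finite precision are therefore allowed. Our algorithm uses $B=0$.

#### 4.1.3 Fairness and Exchange Time

Let $s_{t,j}$ indicate that cohort $j$ is selected in round $t$. As in [1], a guaranteed rate $\beta\le1/k$ is tracked by the virtual queues

$$Z_{t+1,j}=\max\{Z_{t,j}+\beta-s_{t,j},\,0\},\qquad Z_{1,j}=0. \tag{2}$$

When we discuss training time, a round with cohort $j$ takes a known deterministic time $\tau_j$, with $0<\tau_1\le\dots\le\tau_k$.

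### 4.2 A Minimax Problem

Fix integer budgets $T_1\ge\dots\ge T_k\ge1$. An algorithm may query cohort $j$ at most $T_j$ times. It may choose models and cohorts adaptively and at random. We study

$$\mathcal E(T_1,\dots,T_k;n)\triangleq\sup_d\ \inf_{\text{algorithm}}\ \sup_{\text{instance}}\Big(\mathbb EF(\hat x)-\min_{\mathcal X}F\Big).$$

## 5 Algorithm and Analysis

### 5.1 Algorithm Design

The algorithm uses each cohort in one stage. Stage $j$ approximately solves a regularized problem centered at the output of stage $j-1$. The exact solution generalizes. The computed one may not, but it is close to the exact one, so the next cohort has a smaller region to search.

Define

$$H_{k+1}=1,\quad H_j=\sqrt{T_jH_{j+1}},\quad h_j=\min\{H_j,n\},\quad \lambda_j=\frac{2^j\sqrt{h_1}}{h_j}. \tag{3}$$

Note that $H_1=\Phi^{-2}$.

> **Algorithm 1: Cohort-wise localization**
>
> 1. Set $x_0=0$.
> 2. For $j=1,\dots,k$:
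>    - Set $v_1=x_{j-1}$.
>    - For $t=1,\dots,T_j$, obtain $g_t\in\partial F_j(v_t)$ from cohort $j$ and set
>    $$v_{t+1}=\Pi_{\mathcal X}\Big(v_t-\frac{g_t+\lambda_j(v_t-x_{j-1})}{\lambda_jt}\Big).$$
>    - Set $x_j=v_{T_j+1}$.
> 3. Return $x_k$.

### 5.2 Theoretical Analysis

#### 5.2.1 Upper and Lower Bounds

**Theorem 1.** *On every instance and in every dimension, Algorithm 1 has test error at most $7\max\{\Phi,n^{-1/2}\}$.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *Fix $k,n,B$ and budgets $T_1\ge\dots\ge T_k\ge1$. For all sufficiently large $d$, every algorithm of Section 4.2 has an instance on which its test error is at least*

$$\frac{\Phi}{150\,k\,2^k}.$$

*Proof.* See Appendix B. ∎

An algorithm that sees all $kn$ samples still has worst-case error $\Omega((kn)^{-1/2})$. This is the standard two-point bound for linear losses [10]. Hence

$$\mathcal E(T_1,\dots,T_k;n)=\Theta_k\Big(n^{-1/2}+\prod_{j=1}^kT_j^{-1/2^{j+1}}\Big). \tag{4}$$

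*Remark.* If $T_j=p_jT$, then

$$\Phi=T^{-1/2+2^{-k-1}}\Big(\prod_jp_j^{2^{-j}}\Big)^{-1/2}.$$

The relevant fairness index is thus a rank-weighted product of the selection shares. Each cohort has half the weight of the next more frequently selected one.

#### 5.2.2 Impact of $\beta$

**Corollary 1.** *Let $k\ge2$ and $1/T\le\beta\le1/k$. Put*

$$E_\beta=n^{-1/2}+T^{-1/4}(\beta T)^{-1/4+2^{-k-1}}.$$

1. *Suppose a $T$-round schedule is independent of the data and keeps all queues (2) at most $\beta T/(4k)$. Then test error $O_k(E_\beta)$ is attainable without knowing the schedule in advance.*
2. *Suppose a scheduler selects each cohort other than the first at most $2\beta T$ times. Then every training algorithm has worst-case test error $\Omega_k(E_\beta)$ in sufficiently high dimension.*

*Proof.* See Appendix C. ∎

If cohort 1 is strictly fastest and all cohorts are always available, the latency-optimal fair schedule gives every other cohort rate exactly $\beta$. Corollary 1 gives the accuracy of this policy. For large $n$, dividing $\beta$ by 16 multiplies $E_\beta$ by $2^{1-2^{1-k}}$, which is close to 2 already for $k=5$.

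#### 5.2.3 Accuracy versus Training Time

**Corollary 2.** *With total training time $W$, the minimax test error over all schedulers and training algorithms is $\Theta_k(E_W)$, where*

$$E_W=n^{-1/2}+\prod_{j=1}^k\max\{1,W/\tau_j\}^{-1/2^{j+1}}.$$

*Error at most $20E_W$ is attained by allotting time $W/2^j$ to the $j$-th fastest cohort.*

*Proof.* See Appendix C. ∎

Taking $\tau_j=1$ and $W=T$ gives the rate $T^{-1/2+2^{-k-1}}$ for $T$ rounds when $n\ge T$.

| Cohorts used | 1 | 2 | 3 | 5 |
|---|---|---|---|---|
| Test error | $T^{-1/4}$ | $T^{-3/8}$ | $T^{-7/16}$ | $T^{-31/64}$ |
| Rounds for error $\varepsilon$ | $\varepsilon^{-4}$ | $\varepsilon^{-8/3}$ | $\varepsilon^{-16/7}$ | $\varepsilon^{-64/31}$ |

The constant in the upper bound does not depend on $k$. So $k=\lceil\log_2\log_2T\rceil$ cohorts attain $O(T^{-1/2})$. Conversely, by Theorem 2 this rate requires $T^{2^{-k-1}}=O(k2^k)$, which forces $k\ge(1-o(1))\log_2\log T$.

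#### 5.2.4 Role of the Assumptions

High dimension is necessary. By uniform convergence, one cohort already attains $\tilde O(\sqrt{d/n})+O(T^{-1/2})$ [11]. This agrees qualitatively with the suggestion in [1] that fairness matters more for complex tasks. Our worst-case theorem is not, however, a model of their neural network experiments.

Full-batch feedback is also necessary. If one cohort may split its data into $\lceil\log_2\log_2T\rceil$ fixed parts, Algorithm 1 can treat the parts as cohorts. With enough data, this removes the penalty. What matters is how the queries are shared among independent batches.

## 6 Conclusion and Future Prospect

For a fixed number of i.i.d. cohorts with full-batch feedback, we have determined how selection counts govern the dimension-free minimax test error of convex Lipschitz learning. Within this model, the result answers the question of [1] and gives an order-optimal division of training time.

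The lower bound loses a factor $k2^k$, uses nonsmooth losses and requires an enormous dimension. It does not cover exact real-valued loss reports. Removing these restrictions remains open, as does finding the law for overlapping cohorts.

## Appendix A: Proof of Theorem 1

Let $x_j^\star$ minimize $F_j(x)+\frac{\lambda_j}2\|x-x_{j-1}\|^2$ over $\mathcal X$. Let $x_0^\star$ minimize $F$ over $\mathcal X$.

**Optimization.** Before projection, the displacement of the new iterate from $x_{j-1}$ is

$$(1-1/t)(v_t-x_{j-1})-g_t/(\lambda_jt).$$

By induction $\|v_t-x_{j-1}\|\le1/\lambda_j$, so the regularized subgradient has norm at most 2. Put $\Delta_t=\|v_t-x_j^\star\|^2$. Strong convexity gives

$$\Delta_{t+1}\le(1-2/t)\Delta_t+4/(\lambda_jt)^2.$$

Induction yields $\Delta_{t+1}\le4/(\lambda_j^2t)$. In particular,

$$\|x_j-x_j^\star\|^2\le4/(\lambda_j^2T_j). \tag{5}$$

**Generalization.** We use the standard stability bound [19], [11]. For 1-Lipschitz convex losses and a fixed $\lambda$-strongly convex regularizer, the regularized empirical minimizer has expected generalization gap at most $2/(\lambda n)$.

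The points $x_{j-1}$ and $x_{j-1}^\star$ are independent of $\mathcal D_j$. Condition on the earlier datasets and compare $x_j^\star$ with $x_{j-1}^\star$ in the regularized objective. This gives

$$\mathbb EF(x_j^\star)\le\mathbb EF(x_{j-1}^\star)+\frac{\lambda_j}2\mathbb E\|x_{j-1}^\star-x_{j-1}\|^2+\frac2{\lambda_jn}.$$

Sum over $j$, and use (5) and the Lipschitz property. The test error is at most

$$\frac{\lambda_1}2+\sum_{j<k}\frac{2\lambda_{j+1}}{\lambda_j^2T_j}+\frac2{\lambda_k\sqrt{T_k}}+\sum_{j\le k}\frac2{\lambda_jn}. \tag{6}$$

**Parameters.** The budgets are sorted, so downward induction gives $H_{j+1}\le T_j$. Considering the cases $H_{j+1}<n$ and $H_{j+1}\ge n$ separately shows that $h_j^2\le T_jh_{j+1}$.

Put $r=h_1^{-1/2}=\max\{\Phi,n^{-1/2}\}$. The four terms of (6) are at most

$$r,\qquad \sum_{j<k}2^{2-j}r,\qquad 2^{1-k}r,\qquad 2r.$$

Their sum is at most $7r$. ∎

## Appendix B: Proof of Theorem 2

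The hard loss is a maximum of terms that we call *gates* and *outlets*, arranged in a tree. Lowering a gate raises its outlets. Lowering the outlets raises gates one level deeper. These deeper gates are invisible to the cohorts whose replies were used to reach the outlets. After $k$ levels, no cohort can see the remaining error.

### B.1 The Hard Loss

Put

$$S_h=\sum_{j\ge h}T_j,\quad T=S_1,\quad L=T+2,\quad K=k2^k,\quad Q=100(kn)^2.$$

The distribution $P$ is uniform on $[Q]=\{1,\dots,Q\}$. Partition $[L-1]$ into the blocks

$$I_k=\{1,\dots,S_k+1\},\qquad I_h=\{S_{h+1}+2,\dots,S_h+1\}\quad(h<k).$$

Then $|I_h|\le2T_h$, and position $L$ lies in no block. Define

$$G_k=1,\qquad G_{j-1}=9K\sqrt{T_jG_j},\qquad\varepsilon=\frac1{5\sqrt{G_0}}.$$

Since $18\le G_0\le81K^2\Phi^{-2}$, we have

$$\Phi/(45K)\le\varepsilon\le1/20. \tag{7}$$

**Labels.** The gates are the nodes of a tree of depth $k$. Each gate $v$ has a *blind set* $U_v\subseteq[Q]$. The root $o$ has depth 0 and $U_o=\emptyset$. For each gate $v$ of depth less than $k$, and each set $u$ with $U_v\subseteq u\subseteq[Q]$, we introduce:

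- an outlet $(v,u,l)$ for every $l\in[L]$;
- a child gate $v[u,h]$, with blind set $u$, for every $h\in[k]$.

A *label* is a gate or an outlet. The gate $v$ and all its outlets are *visible* to a sample $z$ exactly when $z\notin U_v$.

**Coordinates.** Let $\mathcal H$ be a Euclidean space with the following orthonormal basis:

- one vector $e_0$;
- $c_v$ for each gate $v$, and $b_w$ for each outlet $w$;
- $e_{w,z}$ and $p_{w,z,a}$ for each label $w$, sample $z\in[Q]$ and index $a\in[T+1]$.

We write $x[e]=\langle x,e\rangle$. Each label has a *main vector*:

$$g_o=c_o+8\varepsilon e_0,\qquad g_{(v,u,l)}=b_{(v,u,l)}-c_v,\qquad g_{v'}=c_{v'}-\kappa_{v'}\sum_{l\in I_h}b_{(v,u,l)}.$$

In the last formula $v'=v[u,h]$. If $v'$ has depth $j$, then

$$\kappa_{v'}=\min\{(2T_jG_j)^{-1/2},\,|I_h|^{-1/2}\}.$$

**Detecting samples.** The coordinate $e_{w,z}$ records that sample $z$ contributed to a reply with label $w$. The loss reads these records through

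$$R_z(x)=\max\Big\{2\nu,\ \max_{w,\,a,\,\sigma=\pm1}\big(\sigma\langle e_{w,z}+p_{w,z,a},x\rangle+\eta_{w,a,\sigma}\big)\Big\}.$$

For an outlet $w=(v,u,l)$, define

$$\rho_w(x)=\sum_{i<l}\Big(\omega_i\sum_{z\notin U_v}(R_z(x)-\theta_i)_+-\delta_i\Big)+\omega_l\sum_{z\in u\setminus U_v}(R_z(x)-\theta_l).$$

Put $\rho_o=8\varepsilon$, and $\rho_v=0$ for all other gates. The loss on $\mathcal H$ is

$$f_0(x;z)=\max\Big\{0,\ \max_{w\text{ visible to }z}\big(\langle g_w+e_{w,z},x\rangle+\rho_w(x)+\zeta_w-\varepsilon\big)\Big\}. \tag{8}$$

We call the expression indexed by $w$ the *value* of $w$.

**Scales.** Each $f_0(\cdot\,;z)$ is a maximum of finitely many affine functions. Their number is bounded in terms of $k,n,T$ alone, and their linear parts do not depend on $\theta,\eta,\zeta$. As subgradient we take the linear part of the first active affine function in a fixed order.

A *transcript* is a sequence of at most $T$ pairs. Each pair consists of an average of $n$ such linear parts and a $B$-bit message. The number of transcripts is at most some $M=M(k,n,T,B)$, whatever the scales are.

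Set $\delta_0=\varepsilon$. For $l=1,\dots,L$, set

$$\omega_l=\frac{\delta_{l-1}}{16Q},\qquad\bar\theta_l=\frac{\delta_{l-1}}{50nT^2},\qquad\mu_l=\frac{\bar\theta_l}{200MQL},\qquad\delta_l=\frac{\omega_l\mu_l}4.$$

Let $\nu=\delta_L/8$. Draw $\theta_l$ uniformly from $[\bar\theta_l,2\bar\theta_l]$, and draw each $\eta_{w,a,\sigma}$ and $\zeta_w$ uniformly from $[0,\nu]$. All draws are independent.

These choices give $\delta_l\le\delta_{l-1}/1000$ and $\theta_1>\dots>\theta_L>2\nu$. On the unit ball $R_z\le2$, so every outlet satisfies

$$|\rho_w|+\nu\le\sum_l(2Q\omega_l+\delta_l)+\nu\le\varepsilon/4. \tag{9}$$

Each $\rho_w$ is $0.1$-Lipschitz and does not depend on the $e_0,c,b$ coordinates. Also $\|g_w\|^2\le2$. Hence every value in (8) is convex and 2-Lipschitz. Finally, $f_0(-e_0;z)=0$ for all $z$.

Let $O:\mathcal H\to\mathbb R^d$ be an independent, uniformly random linear isometry. The instance is

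$$f(x;z)=\tfrac12f_0(O^\top x;z).$$

It is convex and 1-Lipschitz, and $\min_{\mathcal X}F=0$.

### B.2 Reduction to the Span of Earlier Replies

Fix the internal randomness of the algorithm. We describe a reply $Og/2$ by the vector $g\in\mathcal H$.

**Lemma 1.** *For large enough $d$, the following holds with probability at least $0.96$. The $kn$ samples are distinct. Moreover, for each query or output $x$, the projection $y$ of $O^\top x$ onto the span of the earlier replies satisfies:*

1. *$\|y\|\le1$ and $\|O^\top x-y\|\le\varepsilon/100$.*
2. *$|R_z(y)-\theta_l|\ge\mu_l$ for all $z$ and $l$.*
3. *For all $z$, the maxima defining $R_z(y)$ and $f_0(y;z)$ are attained uniquely, and $f_0(\cdot\,;z)$ has the same gradient at $y$ and at $O^\top x$.*

*Proof.* The samples are distinct with probability at least $0.99$.

For any transcript $\pi$, let $x_\pi\in\mathcal X$ be the algorithm's next point after it is given the messages of $\pi$ and the vectors of $\pi$ mapped by $O/2$. Set $x_\pi=0$ if this point is undefined. Let $V_\pi$ be the span of the vectors of $\pi$, and let $y_\pi$ be the projection of $O^\top x_\pi$ onto $V_\pi$. For fixed $\pi$, these points depend only on $O$. They are therefore independent of $\theta,\eta,\zeta$.

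Item 2 fails for some $y_\pi$ with probability at most $MQ\sum_l2\mu_l/\bar\theta_l=0.01$.

Consider two entries of one of the maxima in item 3. Their difference contains an offset that is uniform on $[0,\nu]$ and independent of its other terms. By a union bound, there is $\gamma\in(0,\mu_L]$, independent of $d$, such that with probability at least $0.99$ all these differences exceed $\gamma$ in absolute value at every $y_\pi$. Together with item 2, this makes each $f_0(\cdot\,;z)$ affine on a neighborhood of the closed ball of radius $\gamma/5$ about $y_\pi$.

Now condition on the restriction of $O$ to $V_\pi$. This fixes $x_\pi$, while $O$ maps $V_\pi^\perp$ uniformly into $(OV_\pi)^\perp$. Hence

$$\mathbb E\|O^\top x_\pi-y_\pi\|^2\le\frac{\dim\mathcal H}{d-\dim\mathcal H}.$$

For large $d$, Markov's inequality makes all these distances at most $\gamma/5\le\varepsilon/100$ with probability at least $0.99$. The actual run follows one of the transcripts. ∎

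From now on we assume the event of Lemma 1.

### B.3 Which Labels Can Be Revealed

We define *admissible* labels recursively.

- The root is admissible.
- A gate $v[u,h]$ is admissible if $v$ is admissible, $u$ is a union of cohort datasets, and $u\setminus U_v$ contains some $\mathcal D_i$ with $i\le h$.
- An outlet $(v,u,l)$ is admissible if $l\in I_h$ for some $h$ such that $v[u,h]$ is admissible.

In particular, no outlet at position $L$ is admissible.

**Lemma 2.** *Every reply of a cohort $i$ is zero or has the form*

$$g_w+\frac1n\sum_{z\in\mathcal D_i}e_{w,z}+\sum_{j=1}^k\chi_j\sum_{z\in\mathcal D_j}\big(e_{w_j,z}+p_{w_j,z,a_j}\big), \tag{10}$$

*where $w$ is admissible and visible to all of $\mathcal D_i$. We then say that cohort $i$ returned $w$. The scalar $\chi_j$ is nonzero only if cohort $j$ returned $w_j$ earlier.*

*Proof.* We use induction on the number of queries. Let $y$ be the projected point of the current query, which goes to cohort $i$.

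**Step 1: Coordinates of $y$.** Write $y$ as a linear combination of the earlier replies. Let $-\alpha_{w,j}$ be the total coefficient of the replies in which cohort $j$ returned $w$. By (10):

- $y[c_v]$ and $y[b_w]$ vanish for inadmissible labels;
- $y[e_{w,z}]$ and $y[p_{w,z,a}]$ vanish unless $z$ belongs to a cohort that returned $w$;
- the latter coordinates depend on $z$ only through its cohort.

Thus $R_z(y)$ is constant on each cohort, and it equals $2\nu$ outside the data.

For $z\in\mathcal D_j$, formula (10) gives

$$y[e_{w,z}]=-\alpha_{w,j}/n+\sum_ay[p_{w,z,a}].$$

At most $T$ of the $T+1$ terms in the sum are nonzero. Choosing an index $a$ with a zero term shows that $|y[e_{w,z}]|\le R_z(y)$. It follows that $|y[p_{w,z,a}]|\le2R_z(y)$ for every $a$. Hence

$$|\alpha_{w,j}|\le n(2T+1)R_z(y).$$

Call a cohort *detected at level $l$* if $R_z(y)>\theta_l$ on its samples. Each $b$ or $c$ coordinate of $y$ is a sum of at most $T$ numbers $\alpha_{w,j}$, with weights in $[-1,1]$. Since $\delta_{l-1}/(24nT^2)>\theta_l$, we obtain the following property.

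> **(D)** If a $b$ or $c$ coordinate of $y$ has magnitude at least $\delta_{l-1}/8$, then some cohort detected at level $l$ has returned a label whose main vector involves that coordinate.

**Step 2: Comparing outlets.** For an admissible gate $v$ of depth less than $k$, put

$$u_l=U_v\cup\{z:R_z(y)>\theta_l\},\qquad \bar w_l=(v,u_l,l).$$

The sets $u_l$ increase with $l$ and are unions of cohort datasets. By item 2 of Lemma 1,

$$\rho_{(v,u,l)}(y)\le\rho_{\bar w_l}(y)-4\delta_l\qquad\text{if }u\ne u_l. \tag{11}$$

Also $\rho_{\bar w_l}(y)-\rho_{\bar w_{l+1}}(y)\in[7\delta_l/8,\delta_l]$. Summing gives

$$\delta_l/2\le\rho_{\bar w_l}(y)-\rho_{\bar w_{l'}}(y)\le2\delta_l\qquad\text{if }l<l'. \tag{12}$$

**Step 3: The active label is admissible.** Fix $z\in\mathcal D_i$. Suppose an inadmissible label $w$ attains the maximum in (8). Then $y[e_{w,z}]=0$.

If $w$ is a gate, all coordinates involved in $g_w$ vanish at $y$. Its value is then negative, which is impossible. So $w$ is an outlet $(v,u,l)$, and $y[b_w]=0$. By (9), a nonnegative value requires

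$$y[c_v]\le-3\varepsilon/4.$$

Hence $v$ is admissible. All outlets of $v$ are visible to $z$.

The outlet $\bar w_L$ is inadmissible, so its $b$ and $e$ coordinates vanish too. If $u\ne u_l$, then (11) and (12) show that the value of $\bar w_L$ exceeds that of $w$ by at least $2\delta_l-\nu>0$. Therefore $u=u_l$.

Apply (D) to $c_v$ at level 1. Some cohort detected at that level returned $v$ or one of its outlets, so it lies outside $U_v$. Thus $u\setminus U_v$ contains a cohort. Let $i_*$ be the smallest index of such a cohort.

For each $q<l$, the value of $\bar w_q$ is at most that of $w$. By (12),

$$y[b_{\bar w_q}]+y[e_{\bar w_q,z}]\le-\delta_q/2+\nu\le-\delta_q/4.$$

We charge $q$ to an earlier query, in one of two ways.

- If $y[e_{\bar w_q,z}]\le-\delta_q/8$, then cohort $i$ has returned $\bar w_q$ and is detected at level $q+1$. Charge $q$ to that query.
- Otherwise $y[b_{\bar w_q}]\le-\delta_q/8$. By (D), a cohort detected at level $q+1$ has returned either $\bar w_q$ or a child gate $v[u_q,h]$. Charge $q$ to that query.

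In both cases the charged cohort lies in $u_{q+1}\setminus U_v\subseteq u\setminus U_v$.

No query is charged twice. If the query returned an outlet, its position determines $q$. If it returned $v[u_q,h]$, visibility places its cohort outside $u_q$. That cohort lies inside $u_{q+1}$, which again determines $q$.

Therefore $l-1\le S_{i_*}$, so $l\in I_h$ for some $h\ge i_*$. This makes $w$ admissible, a contradiction.

**Step 4: Form of the reply.** Admissible labels have the same values and the same visibility for all samples of $\mathcal D_i$. By uniqueness, these samples all select the same label $w$, or all select the entry 0.

The gradient of $\rho_w$ is a linear combination of the vectors $\nabla R_z(y)$, with coefficients that are constant on each cohort. A nonzero $\nabla R_z(y)$ equals $\sigma(e_{w',z}+p_{w',z,a})$ for some $w',a,\sigma$. Since $\eta_{w',a,\sigma}<2\nu$, this vector is not orthogonal to $y$. So $z$ belongs to a cohort that returned $w'$ earlier.

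The offsets $\eta$ do not depend on $z$. By uniqueness, $(w',a,\sigma)$ is therefore the same throughout that cohort. Item 3 of Lemma 1 now gives (10). ∎

### B.4 The Error That Remains

**Lemma 3.** *Let $y$ be the projected output. Then $f_0(y;z)>3\varepsilon/4$ for every $z$ outside the data.*

*Proof.* Suppose $f_0(y;z)\le3\varepsilon/4$ for such a $z$. All admissible gates and all their outlets are visible to $z$, and all coordinates $y[e_{w,z}]$ vanish.

By Lemma 2, the component of $y$ on the $e_0,c,b$ coordinates is $-\sum_w\alpha_wg_w$, where $\alpha_w=0$ unless $w$ was returned. An admissible gate of depth $k$ is invisible to every cohort, so it has $\alpha_v=y[c_v]=0$.

For any other admissible gate $v$, consider the outlet $(v,U_v,L)$. Its $b$ coordinate vanishes, so (9) gives $-y[c_v]\le2\varepsilon$.

Put $m_v=\langle g_v-c_v,y\rangle+\rho_v$. The bound on the value of $v$ gives $y[c_v]+m_v\le2\varepsilon$. Thus every admissible gate satisfies

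$$-y[c_v]\le2\varepsilon,\qquad m_v\le4\varepsilon. \tag{13}$$

At the root, $m_o=8\varepsilon(1-8\varepsilon\alpha_o)$. Hence

$$\alpha_o\ge\frac1{16\varepsilon}. \tag{14}$$

For an admissible child $v'=v[u,h]$, write $s_{v'}=|I_h|$. The definition of the main vectors gives

$$y[c_v]=-\alpha_v+\sum_{u,l}\alpha_{(v,u,l)},\qquad m_{v'}=\kappa_{v'}\sum_{l\in I_h}\alpha_{(v,u,l)}-\kappa_{v'}^2s_{v'}\alpha_{v'}.$$

Each admissible outlet of $v$ corresponds to exactly one admissible child. So (13) implies

$$\alpha_v\le2\varepsilon+\sum_{v'}\Big(\kappa_{v'}s_{v'}\alpha_{v'}+\frac{4\varepsilon}{\kappa_{v'}}\Big). \tag{15}$$

The sum runs over the admissible children of $v$, of which there are at most $K$.

Let $A_v$ be the product of the block sizes along the path from the root to $v$, with $A_o=1$. Put $C_j=2^jT_1\cdots T_j$, with $C_0=1$. Each admissible step adds a new cohort $i\le h$ to the blind set, and its block size is at most $2T_h\le2T_i$. Hence $A_v\le C_j$ for every admissible gate of depth $j$.

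We claim that every such gate satisfies

$$A_v\alpha_v\le\varepsilon C_jG_j. \tag{16}$$

This is clear for $j=k$. Assume it at depth $j$. Let $v$ be admissible of depth $j-1$, and let $v'$ be an admissible child. Then

$$A_v\kappa_{v'}s_{v'}\alpha_{v'}=\kappa_{v'}A_{v'}\alpha_{v'}\le\varepsilon C_{j-1}\sqrt{2T_jG_j}.$$

Since $G_j\ge1$, we also have

$$\frac{A_v}{\kappa_{v'}}=\max\Big\{A_v\sqrt{2T_jG_j},\ \sqrt{A_vA_{v'}}\Big\}\le C_{j-1}\sqrt{2T_jG_j}.$$

Substituting both bounds in (15) and using $K\ge2$,

$$A_v\alpha_v\le\varepsilon C_{j-1}\big(2+5K\sqrt{2T_jG_j}\big)\le\varepsilon C_{j-1}G_{j-1}.$$

This proves (16). At the root it gives $\alpha_o\le\varepsilon G_0=1/(25\varepsilon)$, contradicting (14). ∎

**Completion of the proof.** A fresh sample lies outside the data with probability at least $0.99$. On the event of Lemma 1, Lemma 3 therefore gives

$$F(\hat x)\ge\frac{0.99}2\Big(\frac{3\varepsilon}4-\frac{2\varepsilon}{100}\Big)\ge\frac\varepsilon3.$$

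Since $F\ge0$, we obtain $\mathbb EF(\hat x)\ge0.3\,\varepsilon$. This holds for every fixing of the algorithm's randomness, and hence on average. Some realization of $(O,\theta,\eta,\zeta)$ thus defines an instance with test error at least $0.3\,\varepsilon$. By (7), this is at least $\Phi/(150K)$. ∎

## Appendix C: Proofs of Corollaries 1 and 2

**Corollary 1.** Condition on the schedule and take $k$ consecutive windows of length $\lfloor T/k\rfloor\ge T/(2k)$. Summing (2) over a window shows that each cohort appears in it at least

$$\beta\lfloor T/k\rfloor-\frac{\beta T}{4k}\ge\frac{\beta T}{4k}$$

times. Also, some cohort appears at least $T/(2k^2)$ times in the first window.

Use Algorithm 1 with budgets $T_1=\lceil T/(2k^2)\rceil$ and $T_j=\lceil\beta T/(4k)\rceil$ for $j\ge2$. They are sorted because $\beta\le1/k$. In the first window, run a separate copy of stage 1 for every cohort. Keep the first copy to finish and discard the others. Assign the remaining cohorts to the remaining windows and stages, and ignore all other replies.

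These choices depend only on the schedule, so each stage uses data independent of its starting point. Theorem 1 gives the first claim. The second follows from (4) with $T_1=T$ and $T_j=\lfloor2\beta T\rfloor$ for $j\ge2$. ∎

**Corollary 2.** Any scheduler selects cohort $j$ at most $\max\{1,\lfloor W/\tau_j\rfloor\}$ times. Thus (4) gives the lower bound.

For the upper bound, put $T_j=\lfloor W/(2^j\tau_j)\rfloor$ and run Algorithm 1 on the cohorts with $T_j\ge1$. If there are none, output 0, which has test error at most 1. The total time is at most $W$. We have

$$\max\{1,W/\tau_j\}\le2^{j+1}\max\{1,T_j\},\qquad\sum_{j\ge1}(j+1)2^{-j-1}=\frac32.$$

Theorem 1 therefore gives test error at most $7\cdot2^{3/2}E_W\le20E_W$. ∎
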